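# Traps in Smooth Compositions of Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) should keep the state in a safe set and bring it back when it starts outside. This letter studies the second property for unions of convex polygons given by half-planes with unit normals. We show that smoothing can create *traps*: open sets of unsafe states that no trajectory obeying the CBF inequality can leave. The exact max-min barrier has none. For the log-sum-exp composition of Molnar and Ames, the threshold is the right angle. If the polygons are bounded, all corners are obtuse and the smoothing parameter is large, a filtered single integrator returns from almost every initial state. Three copies of any other bounded convex polygon can be placed so as to form a trap. Moreover, every composition rule that uses only the constraint values, and has bounded error and a Lipschitz gradient, has a trap for some pair of wedges. Finally, consider unions of $p\ge2$ wedges with angles at least $\theta\le\pi/2$, and rules whose gradient is a probability vector. The least product of error and curvature that excludes traps is then of order $\ln p+1/\theta$, and a closed-form rule attains this order.

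## I. INTRODUCTION

Safety requirements often combine many constraints by AND and OR logic. Encoding them in one control barrier function (CBF) [1] gives an explicit safety filter. If the CBF inequality can also be enforced outside the safe set, the filter restores safety after a violation [2].

Several kinds of composition are available. Nonsmooth barriers [3] and combinatorial CBFs [4] represent the logic exactly. Log-sum-exp smoothing was used for temporal logic tasks in [5]. Molnar and Ames [6] extended it to arbitrary nestings of AND and OR, and [7] applied their formula to unions of polytopes. Other smoothings include the sparsemax operators of [8]. For a single maximum, lower bounds on the error at a given curvature appear in [9], [10].

Three benefits are emphasized in [6]: arbitrary logic, differentiability, and stability of the safe set. The last is conditional on the composed function being a CBF, and it is illustrated by an agent that returns to a road network. That paper also suggests that other smooth approximations might replace log-sum-exp. We ask whether a better approximation can provide all three benefits.

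In this letter, we show that it cannot, if it uses only the constraint values and has bounded error and curvature. The obstruction already occurs for $(\mathcal C_1\cap\mathcal C_2)\cup(\mathcal C_3\cap\mathcal C_4)$ with four half-planes. We also find the exact corner angle at which log-sum-exp fails. For unions of wedges and rules that average the constraint gradients, we give matching upper and lower bounds on the cost of a repair.

The failure differs from the undesired equilibria of safety filters [11], which lie on the boundary of the safe set and depend on the desired controller. It is closer to the spurious extrema that navigation functions [12] and harmonic potentials [13] are designed to exclude. Our positive results borrow the use of the Laplacian from [13] and the volume expansion argument from [14]. Obstructions to smoothing functions with corners are known for other function classes in complex analysis and potential theory [15], [16]. We are not aware of an earlier lower bound for trap-free composition of barriers.

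Section II defines traps and gives an example. Section III contains the angle threshold, the lower bound and the matching construction. Section IV concludes, and the proofs are in the Appendix.

## II. CONTROL BARRIER FUNCTIONS AND TRAPS

Let $h:\mathbb R^n\to\mathbb R$ be continuously differentiable, with safe set $\mathcal C=\{h\ge0\}$. CBF-based controllers enforce

$$\dot h\ge-\alpha(h),\tag{1}$$

where $\alpha$ is strictly increasing and $\alpha(0)=0$. For the single integrator $\dot x=u$, the safety filter of a desired controller $k_{\rm d}$ is

$$u=k_{\rm d}+\max\{0,-\nabla h\,k_{\rm d}-\alpha(h)\}\frac{\nabla h^\top}{\|\nabla h\|^2}\tag{2}$$

wherever $\nabla h\neq0$. We take $k_{\rm d}$ and $\alpha$ locally Lipschitz.

A trajectory that starts outside $\mathcal C$ *returns* if it meets no critical point of $h$ while $h<0$, and $h(x(t))$ increases to zero in finite or infinite time. Since $\mathcal C$ may be disconnected, the natural goal is return from almost every initial state. The following object rules this out.

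**Definition 1.** A *trap* of a continuous function $h$ is a bounded connected component $U$ of a set $\{h>c\}$ such that $\max_{\overline U}h<0$.

For instance, a strict local maximum with negative value lies in a trap. In a trap, (1) forces $h$ to grow at a rate bounded away from zero. Hence the state stays in $U$ for as long as (1) holds, and (1) can hold only for a finite time. This is true for any dynamics, controller and $\alpha$.

### A. Motivation: Unions of Convex Sets

Consider $N$ constraints with unit normals, split into $p$ groups $J_1,\dots,J_p$:

$$h_i(x)=n_i^\top(x-x_i),\qquad\|n_i\|=1.$$

The pieces $P_j=\{h_i\ge0\ \ \forall i\in J_j\}$ are assumed non-empty. Their union is $\mathcal C_{\rm c}=\{h_{\rm c}\ge0\}$, where

$$h_{\rm c}=F(h_1,\dots,h_N),\qquad F(y)=\max_j\min_{i\in J_j}y_i.$$

The exact barrier $h_{\rm c}$ has no trap. Indeed, for $c<0$, each component of $\{h_{\rm c}>c\}$ contains one of the convex sets $\{\min_{i\in J_j}h_i>c\}$, and therefore contains $P_j$.

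The log-sum-exp candidate is

$$s_j=-\frac1\kappa\ln\sum_{i\in J_j}e^{-\kappa h_i},\qquad h=\frac1{\rho\kappa}\ln\sum_{j=1}^pe^{\rho\kappa s_j}-\frac b\kappa,\tag{3}$$

with smoothing parameter $\kappa>0$ and buffer $b$. The formula of [6] is the case $\rho=1$. We allow any $\rho>0$, so that the two levels can be smoothed differently.

**Example 1.** Take two wedges with angles of about $37^\circ$, given by

$$h_{1,2}=\frac{x_1\pm3x_2}{\sqrt{10}}-1,\qquad h_{3,4}=\frac{x_2\pm3x_1}{\sqrt{10}}-1.$$

Let $\rho=1$, $b=0$, $\kappa\ge1$ and $\xi=3\kappa x/\sqrt{10}$. Then

$$e^{\kappa h}=\frac{e^{-\kappa}}2\left(\frac{e^{\xi_1/3}}{\cosh\xi_2}+\frac{e^{\xi_2/3}}{\cosh\xi_1}\right).$$

Put $\xi^*=\ln(1+\sqrt2)$. On the line $\xi_1=\xi^*$, the derivative $\partial h/\partial\xi_1$ has the sign of $\frac23e^{\xi^*/3}-e^{\xi_2/3}\cosh\xi_2$. The first term is below $0.9$, while $e^{t/3}\cosh t\ge\frac32\,4^{-1/3}>0.94$ for all $t$. So the derivative is negative, and the same holds with the indices exchanged.

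With $k_{\rm d}=0$, the filter (2) moves along $\nabla h$ and cannot leave the quadrant $\{\xi_1,\xi_2\le\xi^*\}$. There we have $h\le-1+0.3/\kappa<0$. Thus no initial state with $x_1,x_2\le0$ returns, however large $\kappa$ is.

## III. THE COST OF EXCLUDING TRAPS

### A. Log-Sum-Exp Composition

For (3), the sharpest corner decides whether traps can occur. In the next theorem, polygons are bounded and convex, have non-empty interior, and are described by one constraint per edge.

**Theorem 1.** *Let $0<\theta<\pi$, $\rho>0$ and $b\in\mathbb R$, and let $h$ be given by (3).*

*(a) Suppose that the pieces are polygons with all angles at least $\theta$, and that $\rho>\cot^2(\theta/2)$. Then, for all sufficiently large $\kappa$, $h$ has no trap, and almost every initial state outside $\mathcal C$ returns under (2).*

*(b) Suppose that a polygon has an angle $\theta$, and that $\rho\le\cot^2(\theta/2)$. Then, for every $\kappa>0$, three congruent copies of it can be placed so that $h$ has a trap.*

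For $\rho=1$, part (a) applies exactly when every corner is obtuse. It includes inner approximations, since $b\ge(\ln p)/\rho$ gives $\mathcal C\subseteq\mathcal C_{\rm c}$.

**Remark 1.** For boxes in $\mathbb R^n$, the conclusion of (a) holds when $\rho>n-1$. When $\rho\le n-1$, the $2^n$ unit cubes centered at $(\pm1,\dots,\pm1)$ form a trap for all large $\kappa$; see the Appendix. In particular, four squares defeat the choice $\rho=1$.

### B. Arbitrary Composition Rules

We now replace (3) by an arbitrary function of the constraint values.

**Definition 2.** A *composition rule* is a continuously differentiable function $G:\mathbb R^N\to\mathbb R$ with finite *error* $\delta=\sup|G-F|$. It generates the candidate $h=G(h_1,\dots,h_N)$. Its *curvature* is the least $L\in[0,\infty]$ such that

$$\|\nabla G(y)-\nabla G(y')\|_1\le L\|y-y'\|_\infty\qquad\forall y,y'.$$

The rule is *averaging* if $\nabla G(y)$ is a probability vector for every $y$.

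The gradient of $h$ is $L$-Lipschitz. For an averaging rule, it is a convex combination of the constraint gradients. Formula (3) is averaging, as are nestings of the operators in [8]. In general, a rule need not be built gate by gate.

The rescaling $G(\kappa y)/\kappa$ trades error for curvature and leaves $\delta L$ unchanged. This product therefore measures the quality of a rule.

A *wedge* is the intersection of two half-planes with non-parallel boundaries. A rule for $p$ wedges, with $N=2p$, is *$\theta$-trap-free* if $h$ has no trap for any $p$ wedges whose angles are at least $\theta$. Our main result is the following lower bound.

**Theorem 2.** *Let $G$ be a composition rule for $p\ge2$ wedges.*

*(a) If $G$ has finite curvature or is averaging, then $h$ has a trap for some choice of wedges. Only two distinct wedges are needed.*

*(b) If $G$ is averaging and $\theta$-trap-free, with $0<\theta\le\pi/2$, then*

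$$\delta L\ge c_0\left(\ln p+\frac1\theta\right),$$

*where $c_0>0$ is an absolute constant.*

The term $\ln p$ is the familiar cost of smoothing a maximum [9], [10]. The new term is $1/\theta$.

The mechanism is as follows. Behind the apex of a thin wedge, $h_{\rm c}$ has a ridge that climbs with slope of order $\theta$. Where two ridges cross, the exact maximum lets the higher one pass unchanged. The proof shows that a trap-free rule must do nearly the same, up to an error of order $\theta\delta$. It must therefore switch from one ridge to the other over a range of heights of order $\theta\delta$, which requires curvature of order $1/(\theta\delta)$.

**Remark 2.** The traps in (a) can be placed arbitrarily far from $\mathcal C_{\rm c}$, by increasing $\Lambda$ in the proof.

They also occur for two bounded triangles, if the rule is averaging and has finite curvature. Send the value of the third constraint of each triangle to $+\infty$. By monotonicity and the Arzelà–Ascoli theorem, $G$ converges locally uniformly to an averaging rule for two wedges. This limit has a trap. Traps persist under small uniform perturbations, so the wedges can be cut off far away.

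### C. A Rule of Optimal Order

Raising $\rho$ to the threshold of Theorem 1 is expensive. The error of (3) is at least $(\ln2)/(2\kappa)$ and its curvature is at least $\rho\kappa$, so $\delta L$ is at least of order $\theta^{-2}$. For wedges we can reach the lower bound by reshaping the AND operation.

Write the two constraint values of wedge $j$ as $a_j\pm\ell_j$, so that their minimum is $a_j-|\ell_j|$. We use the rule

$$G=\frac1\kappa\ln\sum_{j=1}^pe^{\kappa a_j}\,v(\kappa\ell_j)-\frac b\kappa.\tag{4}$$

The choice $v(t)=1/(2\cosh t)$ recovers [6]. Instead, set $\tau=\tan(\theta/2)$, $t_0=\pi/(2\tau)$ and

$$v(t)=\begin{cases}\cos(\tau t)+\tau e^{-t_0}\cosh t,&|t|\le t_0,\\ \tau\cosh(t_0)\,e^{-|t|},&|t|\ge t_0.\end{cases}\tag{5}$$

**Theorem 3.** *Let $0<\theta\le\pi/2$, $\kappa>0$ and $b\in\mathbb R$. The rule (4)–(5) is twice continuously differentiable, averaging and $\theta$-trap-free. It satisfies $L\le3\kappa$ and*

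$$-\frac b\kappa\le G-F\le\frac{\ln p+\pi/\theta-b}\kappa.$$

*For wedges with angles at least $\theta$, the trajectory of (2) from almost every initial state outside $\mathcal C$ either returns or is unbounded.*

The buffer $b=\ln p+\pi/\theta$ gives $\mathcal C\subseteq\mathcal C_{\rm c}$ and $\delta L\le3(\ln p+\pi/\theta)$. Together with Theorem 2, this shows that the optimal product among $\theta$-trap-free averaging rules is

$$\delta L=\Theta\left(\ln p+\frac1\theta\right).$$

**Remark 3.** Theorem 2 does not cover rules with unbounded error, such as those obtained by saturating the constraints. Nor does it cover designs that use the normals. For example, one may cut off every non-obtuse corner of a polygon and then apply Theorem 1(a) with $\rho=1$.

## IV. CONCLUSION

We showed that smooth composition can destroy the attractivity of a union of convex sets, even though the exact barrier has no trap. For log-sum-exp composition of polygons, the right angle is the threshold. No rule of the constraint values with bounded error and curvature avoids traps for all wedges. Among averaging rules for wedges, excluding traps adds a term of order $1/\theta$ to the product of error and curvature, and a closed-form rule achieves this. The optimal order for polygons with many edges, and for higher dimensions, remains open.

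## APPENDIX

The positive results rest on one lemma.

**Lemma 1.** *Let $h\in C^2$ satisfy $\Delta h>0$ at every critical point where $h<0$. Then $h$ has no trap, and the trajectory of (2) from almost every initial state outside $\mathcal C$ either returns or is unbounded.*

*Proof.* A trap contains a local maximum of $h$, where $\Delta h\le0$. This proves the first claim.

Multiply (2) by $\|\nabla h\|^2$ to obtain the locally Lipschitz vector field

$$X=\|\nabla h\|^2k_{\rm d}+\max\{0,-\nabla h\,k_{\rm d}-\alpha(h)\}\nabla h^\top$$

on $\{h<0\}$. Critical points of $h$ are equilibria of $X$. All other orbits are reparametrized trajectories of (2). Moreover, $\nabla h\,X\ge-\alpha(h)\|\nabla h\|^2$.

A bounded orbit that does not return lies in $\{\|x\|\le q,\ h\le-1/q\}$ for some integer $q$. By LaSalle's principle, it converges to the compact set $Z_q$ of critical points in that region. Near $Z_q$ the maximum in $X$ is attained by its second argument, so almost everywhere

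$$\operatorname{div}X=-\alpha(h)\Delta h+O(\|\nabla h\|).$$

Hence $\operatorname{div}X\ge c>0$ almost everywhere on a compact neighborhood of $Z_q$.

Let $E_q$ be the set of points whose forward orbit stays in this neighborhood. The flow maps $E_q$ into itself. By Liouville's formula, it multiplies the volume of $E_q$ by at least $e^{ct}$. Thus $E_q$ is null. Every bounded orbit that does not return is in some $E_q$ at some integer time. The flow is locally bi-Lipschitz, so these initial states form a null set. ∎

### Proof of Theorem 1

We have $\nabla s_j=\sum_{i\in J_j}\lambda_in_i^\top$ with positive weights that sum to one. Since the normals are unit vectors, $\Delta s_j=-\kappa(1-\|\nabla s_j\|^2)$. Therefore

$$\Delta e^{\rho\kappa s_j}=\rho\kappa^2e^{\rho\kappa s_j}\left((1+\rho)\|\nabla s_j\|^2-1\right).\tag{6}$$

At a critical point of $h$, the sign of $\Delta h$ is that of the sum of (6) over $j$. Put $\sigma=\sin(\theta/2)$. The condition $\rho>\cot^2(\theta/2)$ is equivalent to $(1+\rho)\sigma^2>1$.

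*(a)* Choose $r>0$ so small that each polygon $P_j^r=\{h_i\ge r\ \ \forall i\in J_j\}$ has the same angles as $P_j$. Let $h(x)<0$, fix $j$, and put $\mu=\min_{i\in J_j}h_i(x)$. Then $s_j(x)<b/\kappa$, so $\mu<(b+\ln N)/\kappa\le r/2$ for large $\kappa$.

Let $x'$ be the point of $P_j^r$ nearest to $x$. The vector $x'-x$ is a nonnegative combination of at most two normals that are active at $x'$. They enclose an angle of at most $\pi-\theta$, so one of them satisfies $n_i^\top(x'-x)\ge\sigma\|x'-x\|$. Thus

$$\sigma\|x'-x\|\le r-\mu.\tag{7}$$

Since $s_j$ is concave, $s_j(x')\ge r-(\ln N)/\kappa$ and $s_j(x)\le\mu$, we obtain

$$\|\nabla s_j(x)\|\ge\frac{s_j(x')-s_j(x)}{\|x'-x\|}\ge\sigma\left(1-\frac{2\ln N}{\kappa r}\right).$$

For large $\kappa$, (6) is therefore positive throughout $\{h<0\}$, for every $j$. Lemma 1 applies. The superlevel sets of $h$ are compact, so trajectories are bounded while $h<0$.

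*(b)* Let $s$ be the function $s_j$ of the given polygon, and let $e$ be the inward unit bisector of the corner. Every normal satisfies $n_i^\top e\le\sigma$, with strict inequality for the edges that do not meet this corner. Hence $\nabla s\,e<\sigma$ everywhere.

The function $s$ tends to $-\infty$ at infinity. Let $z$ maximize it on the line $e^\top x=-t$. For large $t$, we have $s(z)<s(0)$ and $s(z)<(b-\rho^{-1}\ln3)/\kappa$. At this point $\nabla s(z)=\beta e^\top$, and concavity gives $0<s(0)-s(z)\le\beta t$. Thus $0<\beta<\sigma$, and (6) is negative at $z$.

Take the polygon and its rotations about $z$ by $120^\circ$ and $240^\circ$. By symmetry, $\nabla h(z)=0$ and the Hessian of $h$ at $z$ is a multiple of the identity. Its trace is negative by (6). So $z$ is a strict local maximum with $h(z)<0$. ∎

For the boxes of Remark 1, (7) holds with $\sigma=1/\sqrt n$, and the proof of (a) is unchanged. For the $2^n$ cubes, direct calculation gives $\|\nabla s_j(0)\|^2=(\tanh^2\kappa)/n<1/n$. Symmetry under signed permutations of the coordinates then gives a strict local maximum at the origin, as in (b). Finally, $h(0)\to-1/2$ as $\kappa\to\infty$.

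### Proof of Theorem 2

*Step 1: Normalization.* Letting wedges $3,\dots,p$ coincide with wedge 2 reduces both (a) and the bound of order $1/\theta$ to $p=2$. Suppose that $G$ is $\theta$-trap-free, where $\theta$ is small.

Put $\Lambda=10$ and replace $G(y)$ by $G(\delta(y-\Lambda\mathbf 1))/\delta+\Lambda$. This amounts to scaling and translating the wedges. The new rule has error at most one, and its curvature, again called $L$, is the original product $\delta L$. For wedges with angles at least $\theta$, no bounded component of a set $\{h>c\}$ now has maximum below $\Lambda$.

In the coordinates of Section III-C,

$$\left|G(a,\ell)-\max\{a_1-|\ell_1|,\ a_2-|\ell_2|\}\right|\le1.\tag{8}$$

All hypotheses are preserved by changing the sign of $\ell_1$ or $\ell_2$, and by exchanging the two wedges.

The rule is $K$-Lipschitz in the maximum norm. If it is averaging, we take $K=1$. Otherwise we take $K=3+L/2$, because $\|d\|_\infty=1$ implies $\nabla G(y)d\le G(y+d)-G(y)+L/2\le3+L/2$.

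*Step 2: Test wedges.* Let $\theta\le|\beta|\le1/2$ and $a^*\in\mathbb R^2$. Choose $\varphi_1,\varphi_2\in(-\pi/2,\pi/2)$ with $\tan\varphi_2=\beta$ and $\sin\varphi_1=\theta\cos\varphi_2/\sqrt2$. Set

$$\begin{aligned}\ell_1&=x_1\cos\varphi_1,&a_1&=a_1^*+x_2\sin\varphi_1,\\ \ell_2&=\tfrac{x_1+x_2}{\sqrt2}\cos\varphi_2,&a_2&=a_2^*+\tfrac{x_2-x_1}{\sqrt2}\sin\varphi_2.\end{aligned}$$

The functions $a_j\pm\ell_j$ have unit gradients. Both cosines exceed $0.89$, so the two wedges have angles $2|\varphi_j|\ge\theta$. Using $\ell$ as coordinates on the plane gives $a=a^*+T\ell$, where

$$T_{12}=\theta,\qquad T_{22}=\beta,\qquad|T_{11}|\le\theta,\qquad|T_{21}|\le2|\beta|.$$

Indeed, $T_{11}=-\tan\varphi_1$ and $T_{21}=-\sqrt2\sin\varphi_2/\cos\varphi_1$.

The candidate $\psi(\ell)=G(a^*+T\ell,\ell)$ has the following escape property.

**(E)** *Let $S$ be a closed set on which $\psi\le9$ and on which $\psi\to-\infty$ at infinity. If $z\in S$ and $c<\psi(z)$, then some path in $S$ joins $z$ to $\partial S$ with $\psi>c$ along it.*

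Otherwise, the component of $\{\psi>c\}$ containing $z$ would lie in $S$, be bounded, and have maximum below $\Lambda$.

*Step 3: Ridge heights.* Fix $R\ge200$, put $\eta=3K\theta R$, and assume $\eta\le1$. Let $D=[-3,3]^2$ and $W=[-R,R]^2$. For $a\in D$, define three maxima of $G(a,\cdot)$:

- $m(a)$ is the maximum over $W$.
- $A(a)$ is the maximum over the top and bottom sides of $W$, where $|\ell_2|=R$.
- $B(a)$ is the maximum over the left and right sides of $W$, where $|\ell_1|=R$.

These functions are continuous. By (8), $|A(a)-a_1|\le1$ and $|B(a)-a_2|\le1$.

**Lemma 2.** *For $a,a'\in D$, the following statements hold, as do their counterparts with the two wedges exchanged.*

*(i) $m(a)\le\max\{A(a),B(a)\}+2\eta$.*

*(ii) If $A(a)>B(a)+3\eta$, then $G(a,\cdot)\ge A(a)-3\eta$ on some path in $W$ from the bottom to the top.*

*(iii) If $a_1'=a_1$, then $m(a')\ge A(a)-\eta-28K|a_2'-a_2|/R$.*

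*Proof.* For (i) and (ii), take $\beta=\theta$ and $a^*=a$. On $W$ we have $\|T\ell\|_\infty\le3\theta R$. Hence $|\psi-G(a,\cdot)|\le\eta$ and $\psi\le5$ there. Property (E) with $S=W$ shows that $\psi$ attains its maximum over $W$ on $\partial W$. This gives (i).

For (ii), we may assume by symmetry that $A(a)$ is attained at a point $z$ on the bottom side. Let $S=\{|\ell_1|\le R,\ \ell_2\le R\}$. On the part of $S$ with $\ell_2\le-R$, (8) gives

$$\psi(\ell)\le5-\min\{|\ell_1|+\theta|\ell_2|,\ |\ell_2|\}.$$

Thus (E) applies with $c=A(a)-2\eta\ge-6$. The resulting path cannot end on a side $|\ell_1|=R$: below $W$ we have $\psi\le5-R<c$ there, and within $W$ we have $\psi\le B(a)+\eta<c$. So it ends on the top. Its portion after the last visit to $\ell_2=-R$ lies in $W$ and proves (ii).

For (iii), let $A(a)$ again be attained at $z=(z_1,-R)$. By (8), $|z_1|\le2$. Put $t=a_2'-a_2$. Take $\beta=2t/R\pm\theta$, with the sign of $t$, so that $\theta\le|\beta|\le0.07$. Choose $a^*=a-Tz$ and write $\hat a(\ell)=a+T(\ell-z)$.

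On $S=\{|\ell_1|\le5,\ \ell_2\le-R/2\}$, we have

$$\hat a_1\le a_1+7\theta+\theta(\ell_2+R)\le a_1+1,\qquad\hat a_2-|\ell_2|\le4-0.9|\ell_2|.$$

By (8), property (E) applies to $S$. Also, $\psi\le a_1-3<A(a)-1$ on its sides $|\ell_1|=5$.

Since $\psi(z)=A(a)$, every $c\in(A(a)-1,A(a))$ therefore admits a point $\ell$ with $|\ell_1|\le5$, $\ell_2=-R/2$ and $\psi(\ell)>c$. This point lies in $W$ and satisfies

$$|\hat a_1-a_1'|\le\theta R,\qquad|\hat a_2-a_2'|\le14|\beta|+\frac{\theta R}2\le\frac{28|t|}R+\theta R.$$

Hence $m(a')\ge c-K(\theta R+28|t|/R)$. Letting $c\to A(a)$ proves (iii). ∎

*Step 4: Crossing the ridges.* For $\bar a\in[-1,2]^2$ and $0<\epsilon\le1$, define

$$a^1=\bar a-(0,2\epsilon),\qquad a^2=\bar a-(2\epsilon,0),\qquad a^0=\bar a-(\epsilon,\epsilon).$$

These points lie in $D$, and $a^0$ is the midpoint of $a^1$ and $a^2$. Suppose that, for some $\mu$ and some $\gamma>5\eta$,

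$$m(a^1),\ m(a^2)\ge\mu,\qquad B(a^1),\ A(a^2),\ m(a^0)\le\mu-\gamma.\tag{9}$$

By (i), $A(a^1)\ge\mu-2\eta>B(a^1)+3\eta$. By (ii), $G(a^1,\cdot)\ge\mu-5\eta$ on a path from the bottom of $W$ to the top. Likewise, $G(a^2,\cdot)\ge\mu-5\eta$ on a path from the left side to the right side.

Two such paths in a square must intersect. At a common point $\ell\in W$,

$$2\gamma-10\eta\le G(a^1,\ell)+G(a^2,\ell)-2G(a^0,\ell)\le L\epsilon^2.\tag{10}$$

It remains to arrange (9).

*Step 5: Averaging rules.* Let $\theta\le1/12000$ and $R=200$, so that $\eta=600\theta$. Take $\epsilon=20\eta\le1$.

Along the segment $(t,-t)$, $|t|\le1$, the difference $A-B$ passes from a nonpositive to a nonnegative value. Choose $\bar a$ on it with $A(\bar a)=B(\bar a)=\nu$. For a displacement of $2\epsilon$, the loss in (iii) is $\eta+56\epsilon/200=6.6\eta$. Thus

$$m(a^1),\ m(a^2)\ge\nu-6.6\eta.$$

An averaging rule satisfies $m(a-(t,t))=m(a)-t$. Since $m(\bar a)\le\nu+2\eta$ by (i), we get $m(a^0)\le\nu-18\eta$. Applying (iii) with $a'=\bar a-(2\epsilon,2\epsilon)$ also gives

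$$B(a^1),\ A(a^2)\le m(\bar a)-2\epsilon+6.6\eta\le\nu-18\eta.$$

Hence (9) holds with $\gamma=11.4\eta$. The second difference in (10) is then at least $12.8\eta>\epsilon/2$, which yields

$$L\ge\frac1{2\epsilon}=\frac1{24000\,\theta}.\tag{11}$$

If $G$ is only continuously differentiable, the second difference is $o(\epsilon)$ uniformly on the compact set $D\times W$. This is a contradiction for small $\theta$, and it proves (a) for averaging rules.

*Step 6: Rules with finite curvature.* Suppose that $G$ is $\theta$-trap-free for all $\theta>0$. Take $R=\theta^{-1/2}$. Then $\eta$ and $\zeta=\eta+168K/R$ tend to zero with $\theta$. For $|t|\le3$, define

$$r_1(t)=\max_{|t'|\le3}A(t,t'),\qquad r_2(t)=\max_{|t'|\le3}B(t',t).$$

These functions are continuous, and $|r_j(t)-t|\le1$. By (i) and (iii),

$$-\zeta\le m(a)-\max\{r_1(a_1),r_2(a_2)\}\le2\eta\qquad\forall a\in D.\tag{12}$$

For $\nu\in[0,1]$, let $t_j(\nu)$ be the least $t$ with $r_j(t)\ge\nu$. It is nondecreasing in $\nu$ and lies in $[-1,2]$. Fix an integer $M\ge7$ with $M>25L$, and put $\epsilon=7/M$. Among the $M$ equal subintervals of $[0,1]$, there is one, $[\nu-1/M,\nu]$, on which $t_1+t_2$ grows by at most $6/M<\epsilon$.

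Set $\bar a=(t_1(\nu),t_2(\nu))$. Then $r_j(\bar a_j)\ge\nu$, while $r_j(t)<\nu-1/M$ for $t\le\bar a_j-\epsilon$. By (12), condition (9) holds for small $\theta$ with

$$\mu=\nu-\zeta,\qquad\gamma=\frac1M-\zeta-2\eta.$$

Letting $\theta\to0$ in (10) gives $2/M\le49L/M^2$, contrary to the choice of $M$. This completes (a).

*Step 7: The logarithmic term.* This is a standard random-walk argument; compare [10]. Return to the original rule for $p$ wedges. Setting all $\ell_j=0$ gives a function on $\mathbb R^p$ that is within $\delta$ of the maximum and has curvature at most $L$. We may assume $L<\infty$.

Run a walk of $q$ steps from the origin, with independent increments $\pm\sqrt{t/q}$ in every coordinate. Each step raises the expected value of this function by at most $Lt/(2q)$. Letting $q\to\infty$ gives

$$\sqrt t\,\Gamma_p\le2\delta+\frac{Lt}2,$$

where $\Gamma_p$ is the expected maximum of $p$ independent standard Gaussians. The choice $t=4\delta/L$ yields $\delta L\ge\Gamma_p^2/4$, which is at least a constant multiple of $\ln p$.

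For $\theta\le1/12000$, combining this with (11) proves (b). For larger $\theta$, the logarithmic bound alone suffices after decreasing $c_0$. ∎

### Proof of Theorem 3

The two branches of (5) agree at $\pm t_0$ up to their second derivatives. Let $\omega(t)=\cos(\tau t)$ for $|t|\le t_0$, and $\omega(t)=0$ otherwise. Then $0\le\omega<v$ and $v''=v-(1+\tau^2)\omega$. Hence

$$-\tau^2v<v''\le v.\tag{13}$$

The function $e^{-t}(v+v')$ has derivative $e^{-t}(v''-v)\le0$ and vanishes for $t\ge t_0$. So $v+v'\ge0$ everywhere. Since $v$ is even, $|v'|\le v$.

It follows that $e^tv(t)$ is nondecreasing for $t\ge0$. It runs from $v(0)\ge1$ to $\tau\cosh t_0\le e^{t_0}$, where we used $\tau\le1$. Therefore

$$0\le\ln v(t)+|t|\le t_0\le\frac\pi\theta.$$

The outer log-sum-exp exceeds the maximum by at most $(\ln p)/\kappa$. This proves the error bound.

The partial derivatives of $a_j+\kappa^{-1}\ln v(\kappa\ell_j)$ with respect to the two constraint values are $(1\pm v'/v)/2$. They form a probability vector, so $G$ is averaging.

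By (13) and $|v'|\le v$, we have $|(\ln v)''|\le2$. Evaluate the Hessian of $G$ on two directions of maximum norm one. The inner functions contribute at most $2\kappa$ in absolute value. The outer log-sum-exp contributes $\kappa$ times a covariance of quantities in $[-1,1]$. Thus $L\le3\kappa$.

Finally, let wedge $j$ have angle $\theta_j\ge\theta$. In the plane, the gradients of $a_j$ and $\ell_j$ are orthogonal, with lengths $\sin(\theta_j/2)$ and $\cos(\theta_j/2)$. By (13),

$$\Delta\left(e^{\kappa a_j}v(\kappa\ell_j)\right)=\kappa^2e^{\kappa a_j}\cos^2\frac{\theta_j}2\left(v''+v\tan^2\frac{\theta_j}2\right)>0.$$

Summing over $j$ shows that $\Delta h>0$ at every critical point of $h$. Lemma 1 completes the proof. ∎
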